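# Sharp Symmetrization and Comparison Inequalities for the Bayesian Bootstrap Indexed by an Arbitrary Class of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathscr F$ be any class of functions that is bounded on the sample. Given the sample, the expected supremum of the Bayesian bootstrapped empirical process (BBEP) is shown to lie between $1/2$ and $\kappa+o(1)$ times that of its centred sign symmetrization, where $\kappa\approx1.381$. The expected supremum of Efron's bootstrap process is at most $\kappa_*+o(1)$ times that of BBEP, where $\kappa_*\approx1.173$, and the reverse ratio is at most $(1+o(1))\ln\ln n$. These bounds are sharp. The constants come from an exact formula for comparing any two laws of i.i.d. centred multipliers. If no single observation is influential, the three constants are also the sharp asymptotic bounds for critical values at each fixed level $\alpha\le1/2$. No entropy condition is used.

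**Keywords:** Bayesian bootstrap; empirical process; symmetrization; convex order; critical value

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a law $P$ on $\mathbf R^d$, and let $\mathscr F$ be a class of real functions. Efron [1] imitates the empirical process by giving the observations multinomial weights, and Rubin [2] uses Dirichlet weights. Lo [3] proves that the two methods have the same conditional limit for distribution functions on the line. Præstgaard and Wellner [4] cover Donsker classes and a wide family of exchangeable weights. Zhang and Lin [5] study the BBEP $D_{n,v}$ on unbounded classes with polynomial discrimination. They attach independent random signs to the Dirichlet weights and bound $D_{n,v}$ by the resulting process $D^0_{n,v}$.

On such classes the signs cost nothing in the limit, once the functions are centred. What do they cost when the size of the class is unrestricted, and how far can BBEP then be from Efron's process? This paper finds the sharp constants, both for expected suprema and for critical values.

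The classical symmetrization, contraction and domination principles [6, 7] need no entropy condition. They concern independent weights, and they charge a factor 2 for symmetrization whatever the law. Fromont [8], Han and Wellner [9] and Maillard and Saumard [10] compare expected suprema of weighted processes with those of empirical or Rademacher processes. Chernozhukov et al. [11] approximate the whole distribution of a bootstrap supremum, but under entropy bounds. To our knowledge, neither the exact constant for a general pair of multiplier laws nor a sharp entropy-free comparison of critical values at the same level has been given.

We start from the known facts that convex order is described by integrated quantiles and passes to independent coordinates [7, 12]. Three further points arise.

First, Dirichlet weights are dependent. Inequality (4) of [5] is obtained by Pollard's second symmetrization [13], which needs the difference of two independent weight vectors to be invariant under coordinate sign changes. That difference has sum zero, so it is not invariant. The limit theorem of [5] is unaffected, and we prove substitutes for this step.

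Second, exponential weights are skew, and convex order alone does not give the best constant for two-sided suprema. For Efron's weights it gives 1.269 instead of 1.173. An antithetic pair of weight vectors closes the gap.

Third, critical values are not convex functionals. We reduce the supremum to a convex function of finitely many asymptotically normal variables. The idea is related to the oscillation theorem of Itô and Nisio [14] for Gaussian processes.

Section 2 states the results. Section 3 contains the lemmas and the proofs.

## 2 Main results

The sample is held fixed, $n\ge2$, and $\mathrm E$ and $\Pr$ refer to the weights only. The class $\mathscr F$ may depend on $n$ and on the sample. We assume only that $\sup_{\mathscr F}|f(X_i)|<\infty$ for each $i$, and that some $f\in\mathscr F$ is not constant on the sample. Let $P_n$ be the empirical measure.

A *multiplier law* is an integrable, non-degenerate law with mean zero. Let $y,y_1,y_2,\dots$ be standard exponential and $\sigma,\sigma_1,\sigma_2,\dots$ be fair signs, all independent. Put $V_i=y_i/\sum_{j\le n}y_j$. Let $M$ be multinomial with $n$ trials and $n$ equally likely cells, and let $N$ be Poisson with mean 1.

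**Definition 1** Weights $W_1,\dots,W_n$ define the process
$$G_nf=n^{-1/2}\sum_{i=1}^nW_i\,(f(X_i)-P_nf).$$
Put $\|G_n\|=\sup_{\mathscr F}|G_nf|$ and $c_\alpha(G_n)=\min\{x:\Pr(\|G_n\|\le x)\ge1-\alpha\}$. We consider the following processes, each with an associated *limit law*.

| Process | $W_i$ | Limit law |
|---|---|---|
| BBEP, $D_{n,v}$ | $nV_i-1$ | $y-1$ |
| Symmetrized BBEP, $D^0_{n,v}$ | $\sigma_i(nV_i-1)$ | $\sigma(y-1)$ |
| Efron's process, $D_n^*$ | $M_i-1$ | $N-1$ |
| Multiplier process, $G_n^\xi$ | i.i.d. copies of $\xi$ | $\xi$ |

Thus $D^0_{n,v}$ is the process of [5] applied to $f-P_nf$. For standard normal $\xi$, the process $G_n^\xi$ is the $P_n$-bridge, denoted by $B_n$.

**Definition 2** The *profile* of a multiplier law $\xi$ with quantile function $Q_\xi$ is $L_\xi(p)=\int_{1-p}^1Q_\xi(u)\,du$. For two multiplier laws put
$$K(\xi,\eta)=\inf\{a+b:\ a,b\ge0,\ \ L_\xi(p)\le aL_\eta(p)+bL_\eta(1-p)\ \text{ for all }p\in[0,1]\}.$$
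The infimum is attained when it is finite.

**Theorem 1** For any multiplier laws $\xi$ and $\eta$, the supremum of $\mathrm E\|G_n^\xi\|/\mathrm E\|G_n^\eta\|$ over all $n$, samples and classes equals $K=K(\xi,\eta)$. If $K<\infty$, then $\mathrm E\varphi(\|G_n^\xi\|)\le\mathrm E\varphi(K\|G_n^\eta\|)$ for every nondecreasing convex $\varphi\ge0$.

The profile of $y-1$ is $\ell(p)=p\ln(1/p)$. Let $a_*=0.8179\ldots$ and $b_*=0.3553\ldots$ solve
$$a\,\ell(1-1/e)+b\,\ell(1/e)=a\,\ell(1-2/e)+b\,\ell(2/e)=1/e. \tag{1}$$
Define
$$\kappa=\max_{0\le s\le1}\frac{e\,\ell(\tfrac12-e^{-1}\sinh s)}{\cosh s-s\sinh s}\approx1.381,\qquad \kappa_*=a_*+b_*\approx1.173,\qquad \kappa_g=\frac{\sqrt{2/\pi}}{\ln2}\approx1.151 .$$

**Theorem 2** For every $n\ge2$, every sample and every class, the following hold.

1) For every nondecreasing convex $\varphi\ge0$ and every $x>0$,
$$\mathrm E\varphi(\|D_{n,v}\|)\le\mathrm E\varphi(2\|D^0_{n,v}\|),\qquad \Pr(\|D_{n,v}\|>7x)\le46\Pr(\|D^0_{n,v}\|>x).$$

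2) $\big(1-\tfrac{e}{2\sqrt n}\big)\mathrm E\|D_{n,v}\|\le\kappa\,\mathrm E\|D^0_{n,v}\|$ and $\mathrm E\|D^0_{n,v}\|\le2\,\mathrm E\|D_{n,v}\|$.

3) $\big(1-\tfrac1{\sqrt{2\pi n}}\big)\mathrm E\|D_n^*\|\le\kappa_*\mathrm E\|D_{n,v}\|$ and $\mathrm E\|B_n\|\le\kappa_g\mathrm E\|D_{n,v}\|$.

The factor 2 in 1) is attained at $n=2$. None of $\kappa,2,\kappa_*,\kappa_g$ in 2) and 3) can be lowered, even for large $n$. Moreover, taking suprema over samples and classes, as $n\to\infty$,
$$\sup\frac{\mathrm E\|D_{n,v}\|}{\mathrm E\|D_n^*\|}\sim\ln\ln n,\qquad \sup\frac{\mathrm E\|D_{n,v}\|}{\mathrm E\|B_n\|}\sim\sqrt{\tfrac12\ln n}. \tag{2}$$

Part 1) also holds when the functions in $D^0_{n,v}$ are not centred, so its tail bound can replace inequality (4) in the argument of [5]. The constants 7 and 46 are not claimed to be sharp.

**Corollary 1** Let $\zeta$ be a symmetric multiplier law.

1) $\mathrm E\|G_n^\zeta\|\le\mathrm E\|D_{n,v}\|$ holds for all $n$, samples and classes if and only if $2\zeta$ is below the standard logistic law in convex order.

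2) $\mathrm E\|D_{n,v}\|\le\mathrm E\|G_n^\zeta\|$ holds for all $n$, samples and classes if and only if $\zeta$ is above, in convex order, the law with mass $1-2/e$ at 0 and density $e^{-1-|x|}$ elsewhere.

For critical values we need one condition on the laws and one on the sequence of samples and classes.

**Condition 1** The law $\xi$ has variance 1, and there is a $C$ such that $\operatorname{Var}\Psi(\xi_1,\dots,\xi_n)\le C$ for all $n$ and all convex 1-Lipschitz $\Psi$ on $\mathbf R^n$, where the $\xi_i$ are i.i.d. copies of $\xi$.

**Condition 2** $n^{-1/2}\max_{i\le n}\sup_{\mathscr F}|f(X_i)-P_nf|=o(\mathrm E\|G_n'\|)$.

Condition 1 holds for the first three limit laws in the table, for the normal law, and for bounded laws of variance 1 (Lemma 5). Under i.i.d. sampling, Condition 2 holds almost surely for every fixed class that has a square-integrable envelope $F$ and a member of positive variance. Indeed, $\max_{i\le n}F(X_i)=o(\sqrt n)$, and $\mathrm E\|G_n'\|$ is bounded below by (3) and Lemma 4. So the envelope assumption of [5] suffices, without polynomial discrimination.

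**Theorem 3** Let $G_n$ and $G_n'$ be two processes from Definition 1 whose limit laws $\xi$ and $\eta$ satisfy Condition 1. Fix $0<\alpha\le1/2$. Along every sequence of samples and classes satisfying Condition 2,
$$\limsup_{n\to\infty}\frac{c_\alpha(G_n)}{c_\alpha(G_n')}\le K(\xi,\eta).$$
No smaller constant has this property.

For example, under Condition 2 for BBEP, a Bayesian bootstrap band widened by 18% eventually contains Efron's band of the same level. One fixed class attains all three main constants.

**Theorem 4** Let the $X_i$ be i.i.d. with a law that has no atoms. There is a uniformly bounded class, depending neither on $n$ nor on the sample, such that for almost all samples and all $0<\alpha\le1/2$,
$$\limsup_n\frac{c_\alpha(D_{n,v})}{c_\alpha(D^0_{n,v})}=\kappa,\qquad \limsup_n\frac{c_\alpha(D^0_{n,v})}{c_\alpha(D_{n,v})}=2,\qquad \limsup_n\frac{c_\alpha(D_n^*)}{c_\alpha(D_{n,v})}=\kappa_* .$$

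## 3 Proofs of the main results and lemmas

Let $T\subset\mathbf R^n$ consist of the vectors $\pm n^{-1/2}(f(X_i)-P_nf)_{i\le n}$, $f\in\mathscr F$. Then $\|x\|=\sup_{t\in T}\langle x,t\rangle$ is a seminorm that vanishes on constant vectors, and $\|G_n\|=\|W\|$. A bold letter denotes a vector of $n$ i.i.d. copies, and products of vectors are coordinatewise. Put $\delta=\sup_T|t|_\infty$ and $R=\sup_T|t|_2$. Symmetrization and the inequalities of Jensen and Khintchine give
$$\delta\le R\le2\sqrt2\;\mathrm E\|\boldsymbol\xi\|/\mathrm E|\xi|. \tag{3}$$

A profile is concave, vanishes at 0 and 1, and is positive in between. It satisfies $L_{-\xi}(p)=L_\xi(1-p)$ and
$$L_\xi(p)=\max\{\mathrm E\,\xi h:\ 0\le h\le1,\ \mathrm Eh=p\}. \tag{4}$$
The inequality $L_\xi\le L_\zeta$ is equivalent to $\xi$ being below $\zeta$ in convex order [12, Section 3.A]. Replacing one coordinate at a time, we get for vectors with independent centred coordinates
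$$L_{\xi_i}\le L_{\zeta_i}\ (i\le n)\quad\Longrightarrow\quad \mathrm E\Psi(\xi_1,\dots,\xi_n)\le\mathrm E\Psi(\zeta_1,\dots,\zeta_n)\ \text{ for all convex }\Psi\ge0. \tag{5}$$

**Lemma 1** Let $(a,b)$ be feasible in Definition 2. There are dependent vectors $\boldsymbol\eta,\boldsymbol\eta'$, each consisting of i.i.d. copies of $\eta$, such that $\mathrm E\Psi(\boldsymbol\xi)\le\mathrm E\Psi(a\boldsymbol\eta-b\boldsymbol\eta')$ for all convex $\Psi\ge0$.

**Proof** Take independent uniform $U_i$ and put $\eta_i=Q_\eta(U_i)$, $\eta_i'=Q_\eta(1-U_i)$. Then $a\eta_i-b\eta_i'$ is nondecreasing in $U_i$, so its profile is $aL_\eta(p)+bL_\eta(1-p)$. Apply (5). ∎

**Lemma 2** Let $g$ be standard normal. Then
$$K(y-1,\sigma(y-1))=\kappa,\quad K(\sigma(y-1),y-1)=2,\quad K(g,y-1)=\kappa_g,\quad K(N-1,y-1)=\kappa_* .$$

**Proof** Let $L_0$ be the profile of $\sigma(y-1)$. Integrating over $\{\sigma(y-1)>s\}$ gives
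$$L_0(\tfrac12-e^{-1}\sinh s)=e^{-1}(\cosh s-s\sinh s)\quad(0\le s\le1),\qquad L_0(p)=p\ln\tfrac1{2p}\quad(p\le\tfrac12e^{-2}).$$
Since $L_0(p)=L_0(1-p)$, the first constant is $\sup\ell/L_0$. We may restrict to $p\le1/2$, where $\ell(p)\ge\ell(1-p)$. The ratio increases on $(0,\frac12e^{-2}]$ and decreases on $[1/e,1/2]$. Hence its supremum is $\kappa$, attained at some $p^*\le1/e$.

Put $H(p)=\ell(p)+\ell(1-p)$. For symmetric $\zeta$, averaging the constraints at $p$ and $1-p$ shows that
$$K(\zeta,y-1)=2\sup L_\zeta/H. \tag{6}$$
In (4) for $L_0$, let $u$ and $v$ be the conditional means of $h$ given $\sigma=1$ and $\sigma=-1$. Then $u+v=2p$, and concavity gives $L_0(p)\le\frac12\ell(u)+\frac12\ell(1-v)\le H(p)$. Also $L_0/H\to1$ as $p\to0$. So the second constant is 2.

The normal profile is $I(p)=\Phi'(\Phi^{-1}(p))$, where $\Phi$ is the normal distribution function. Put $c=\kappa_g/2$ and $d=cH-I$. Then
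$$d(0)=d(\tfrac12)=d'(\tfrac12)=0,\qquad I\,d''=1-\frac{c\,I}{p(1-p)} .$$
For $p=1-\Phi(x)$ we have $I/(p(1-p))=r(x)+r(-x)$, where $r$ is the normal hazard rate. This rate is convex [15], so the ratio decreases on $(0,\frac12]$. Thus $d$ is first concave and then convex there, and the boundary values force $d\ge0$. By (6), the third constant is $\kappa_g$.

Finally put $p_k=\Pr(N\ge k)$. The profile $L_{N-1}$ is linear between consecutive $p_k$, so the constraints need checking only at these points. It equals $1/e$ at $p_1=1-1/e$ and at $p_2=1-2/e$. Since $\ell(p_1)<\ell(1-p_1)$ and $\ell(p_2)>\ell(1-p_2)$, there is a $\rho_*\in(0,1)$ with
$$\rho_*\ell(p_2)+(1-\rho_*)\ell(p_1)=\rho_*\ell(1-p_2)+(1-\rho_*)\ell(1-p_1). \tag{7}$$
By (1), the common value is $1/(e\kappa_*)$. Combining the constraints at $p_2$ and $p_1$ with these weights gives $a+b\ge\kappa_*$.

It remains to check $(a_*,b_*)$ at $p_k$ for $k\ge3$. From $p_{j+1}\le p_j/(j+1)$ we obtain
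$$p_k\le\frac4{3e\,k!}<0.082,\qquad \frac{L_{N-1}(p_k)}{p_k}=\mathrm E(N-1\mid N\ge k)\le k-1+\frac1k\le k-\frac23 .$$
Since $\ell(1-p)\ge p(1-p)$,
$$\frac{a_*\ell(p_k)+b_*\ell(1-p_k)}{p_k}\ge0.817\,(0.712+\ln k!)+0.355\cdot0.918\ge0.9+0.817\ln k! .$$
The last expression exceeds $k-2/3$ at $k=3$, and it grows by more than 1 at each later step. ∎

**Lemma 3** Let $W$ be exchangeable with $\sum W_i=0$, and let $\boldsymbol\sigma$ be independent of $W$. Then $\mathrm E\Psi(W)\le\mathrm E\Psi(2\boldsymbol\sigma W)$ for all convex $\Psi\ge0$. If $W_i=nV_i-1$, then also $\Pr(\|W\|>7x)\le46\Pr(\|\boldsymbol\sigma W\|>x)$ for every seminorm.

**Proof** For the first claim, condition on the ordered values $w_1\ge\dots\ge w_n$ of $W$. Let $u_1\ge\dots\ge u_n$ be the expected ordered values of $\boldsymbol\sigma W$. By symmetry, $u_{n+1-i}=-u_i$.

For $k\le n/2$, pair each of the $k$ coordinates of largest modulus with its own partner among the other coordinates. Since $\mathrm E\max(\sigma_1s,\sigma_2s')=\frac12\max(|s|,|s'|)$, the quantity $2(u_1+\dots+u_k)$ is at least the sum of the $k$ largest $|w_i|$. Because $\sum w_i=0$, this gives $\sum_{i\le k}w_i\le2\sum_{i\le k}u_i$ for both $k$ and $n-k$.

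Thus $2u$ majorizes $w$, so $w$ is a convex combination of permutations of $2u$ [16]. The conditional mean of $\boldsymbol\sigma W$ given its ranks, with ties broken at random, is a uniform random permutation of $u$. Two applications of Jensen's inequality prove the first claim.

For the second, put $\beta=\Pr(\|\boldsymbol\sigma W\|>x)$. Take a set $A$ with $1\le|A|\le n/2$ and an injection $\tau:A\to A^c$. Let $\Delta_i=W_i-W_{\tau(i)}$ on $A$, and $\Delta_i=0$ elsewhere. Exchanging $i$ and $\tau(i)$ changes only the sign of $\Delta_i$, so $\Delta$ has the law of $\boldsymbol\sigma\Delta$. Lévy's inequality gives $\Pr(\|\boldsymbol\sigma W1_A\|>x)\le2\beta$. Therefore $\Pr(\|\Delta\|>2x)\le4\beta$.

Let $m$ be the average of $W$ over $A$, and put $\theta=|A|/(n-|A|)\le1$. Then
$$\mathrm E(\Delta\mid W1_A)=W1_A+\theta m1_A,\qquad \mathrm E(\Delta\mid m)=(1+\theta)m1_A .$$
Under either conditioning, $W$ is uniform on a convex set. By Grünbaum's theorem [17], a closed half-space containing the centroid has conditional probability at least $1/e$. Hence $\|\Delta\|$ is at least the seminorm of its conditional mean with conditional probability at least $1/e$. So each displayed vector has seminorm above $2x$ with probability at most $4e\beta$.

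As $\theta/(1+\theta)\le1/2$, it follows that $\Pr(\|W1_A\|>3x)\le8e\beta$. Split the indices into two such sets and at most one singleton. The singleton contributes more than $x$ with probability at most $2\beta$, and $16e+2<46$. ∎

**Lemma 4** We have
$$\mathrm E\|D_{n,v}\|=\mathrm E\|G_n^{y-1}\|,\qquad 1-\frac e{2\sqrt n}\le\frac{\mathrm E\|D^0_{n,v}\|}{\mathrm E\|G_n^{\sigma(y-1)}\|}\le1,\qquad \Big|\frac{\mathrm E\|G_n^{N-1}\|}{\mathrm E\|D_n^*\|}-1\Big|\le\frac1{\sqrt{2\pi n}} .$$
Moreover, each weight vector $W$ in Definition 1 can be coupled with an i.i.d. vector $\boldsymbol\xi$ from its limit law so that
$$\mathrm E\|W-\boldsymbol\xi\|\le\varepsilon_n\mathrm E\|\boldsymbol\xi\|+\delta, \tag{8}$$
where $\varepsilon_n\to0$ does not depend on $T$.

**Proof** The average $\bar y$ is independent of $V$, has mean 1, and satisfies $\mathrm E|\bar y-1|\le n^{-1/2}$. The identity $\boldsymbol y-1=\bar y(nV-1)+(\bar y-1)$ gives both claims for $D_{n,v}$.

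Multiply this identity by $\boldsymbol\sigma$. The conditional mean of $\boldsymbol\sigma(\boldsymbol y-1)$ given $(\boldsymbol\sigma,V)$ is $\boldsymbol\sigma(nV-1)$. Also $\mathrm E\|\boldsymbol\sigma\|\le\frac e2\mathrm E\|\boldsymbol\sigma(\boldsymbol y-1)\|$, because $\mathrm E|y-1|=2/e$. The claims for $D^0_{n,v}$ now follow from Jensen's inequality and the triangle inequality.

Let $M^{(k)}$ be the count vector of the first $k$ terms of a sequence of independent uniform draws from $\{1,\dots,n\}$. Put $\mu(k)=\mathrm E\|M^{(k)}\|$. Up to a constant vector, $M^{(k)}$ is a sum of $k$ i.i.d. centred vectors. Hence $\mu(k)$ is nondecreasing and $\mu(k)/k$ is nonincreasing.

Take $M=M^{(n)}$ and $\boldsymbol N=M^{(J)}$, where $J$ is an independent Poisson variable with mean $n$. The third estimate follows from
$$\mathrm E(J-n)_+=\mathrm E(n-J)_+=n\Pr(J=n)\le\sqrt{n/(2\pi)} .$$

For (8), note that $\mathrm E\|M-\boldsymbol N\|=\mathrm E\mu(|J-n|)$. If $k>n^{2/3}$, then $\mu(k)\le k^2n^{-4/3}\mu(n)$.

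If $1\le k\le n^{2/3}$, let $A$ be the set of positions of the $k$ largest $N_i$, with ties broken at random. It is a uniform $k$-subset, and $\mathrm E(\boldsymbol N\mid A)$ equals $c_{n,k}1_A$ plus a constant vector. Since $N$ is unbounded, $c_{n,k}\to\infty$ uniformly in these $k$. Sampling with and without replacement can be coupled to differ in at most $k^2/(2n)$ draws on average. Thus
$$\mu(k)\le\mathrm E\|1_A\|+\delta k^2/n\le\mathrm E\|\boldsymbol N\|/c_{n,k}+\delta k^2/n .$$
Since $\mathrm E(J-n)^2=n$, (8) follows. ∎

**Lemma 5** Condition 1 holds for $y-1$, $\sigma(y-1)$, $N-1$, the standard normal law, and bounded laws of variance 1.

**Proof** By the Efron–Stein inequality it suffices to show $\operatorname{Var}\varphi(\xi)\le C\,\mathrm E\varphi'(\xi)^2$ for smooth convex $\varphi$. The normal, exponential and two-sided exponential laws satisfy Poincaré inequalities. So does $\sigma(y-1)$, whose density lies between two constant multiples of $e^{-|x|}$. For bounded laws use $\varphi(s)-\varphi(s')\le\varphi'(s)(s-s')$.

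For $N$, put $\pi_j=\Pr(N=j)$ and $d_j=\varphi(j)-\varphi(j-1)$. Cauchy–Schwarz gives $(\varphi(k)-\varphi(0))^2\le2\sum_{j=1}^k2^{k-j}d_j^2$. Summing against $\pi_k$ yields $\operatorname{Var}\varphi(N)\le2e^2\sum_j\pi_jd_j^2$. By convexity, $\pi_jd_j^2\le\pi_j\varphi'(j)^2+\pi_{j-1}\varphi'(j-1)^2$. ∎

In the next two lemmas $T$ varies with $n$, the law $\xi$ has variance 1, and $\mathrm E\|\boldsymbol\xi\|=O(1)$. By (3), $R\le R_0$ for some constant $R_0$. Fix $r$, and let $U=U_n$ be an $n\times r$ matrix with orthonormal columns whose entries tend to 0 uniformly. Put
$$x^\perp=x-UU^{\mathsf T}x,\qquad Z^\xi=U^{\mathsf T}\boldsymbol\xi,\qquad \Lambda(u,x)=\|Uu+x^\perp\|,\qquad \Lambda_\xi(u)=\mathrm E\Lambda(u,\boldsymbol\xi).$$
Then $\|\boldsymbol\xi\|=\Lambda(Z^\xi,\boldsymbol\xi)$ and $\mathrm E\|\boldsymbol\xi^\perp\|=O(1)$. By Lindeberg's theorem, the law of $Z^\xi$ tends to the standard normal law $\gamma_r$ on $\mathbf R^r$.

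**Lemma 6** For fixed $u$, every subsequential limit law of $(Z^\xi,\Lambda(u,\boldsymbol\xi))$ is a product law.

**Proof** We first show that profiles are stable under small changes of measure. Let $\nu\le(1+\epsilon)\nu'$ be laws whose means differ by at most $\epsilon$, and let $L,L'$ be their profiles after centring. For $p\le1/2$, formula (4) and concavity give
$$L(p)\le(1+\epsilon)L'\Big(\frac p{1+\epsilon}\Big)+\epsilon p\le\Big[(1+\epsilon)^2+\frac{\epsilon}{2L'(1/2)}\Big]L'(p). \tag{9}$$
Reflection gives the same final bound for $p\ge1/2$.

Take a bounded $\psi$ with $\mathrm E\psi(\xi)=0$. Fix $z\in\mathbf R^r$ and put $v=Uz$, so that $|v|_\infty\to0$. For large $n$,
$$\mathcal R_n=\prod_i\big(1+v_i\psi(\xi_i)\big)$$
is a probability density. Under it the coordinates remain independent. Their mean vector is a multiple of $v$, so centring them does not change $\Lambda(u,\cdot)$.

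By (9), used in both directions, the profiles of the centred coordinates lie between $L_\xi/\lambda_n$ and $\lambda_nL_\xi$ for some $\lambda_n\to1$. Apply (5) to $\Psi=(\Lambda(u,\cdot)-c)_+$, where $c$ is any real number:
$$\mathrm E\Psi(\boldsymbol\xi/\lambda_n)\le\mathrm E\,\mathcal R_n\Psi(\boldsymbol\xi)\le\mathrm E\Psi(\lambda_n\boldsymbol\xi).$$
Both outer terms equal $\mathrm E\Psi(\boldsymbol\xi)+o(1)$, because $\mathrm E\|\boldsymbol\xi^\perp\|=O(1)$. Hence, for each bounded function $\chi(s)=(s-c)_+-(s-c')_+$,
$$\mathrm E\,(\mathcal R_n-1)\,\chi(\Lambda(u,\boldsymbol\xi))\to0 .$$

Put $Z^\psi=U^{\mathsf T}(\psi(\xi_i))_{i\le n}$ and $s_\psi^2=\mathrm E\psi(\xi)^2$. The variables $\mathcal R_n$ are bounded in $L^2$, and
$$\ln\mathcal R_n=\langle z,Z^\psi\rangle-s_\psi^2|z|^2/2+o_P(1).$$
So any subsequential limit $(Z,Y)$ of $(Z^\psi,\Lambda(u,\boldsymbol\xi))$ satisfies $\mathrm E\,e^{\langle z,Z\rangle}\chi(Y)=\mathrm E\,e^{\langle z,Z\rangle}\,\mathrm E\chi(Y)$ for all $z$ and $\chi$. By uniqueness of Laplace transforms, $Z$ and $Y$ are independent.

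Finally, $\mathrm E|Z^\xi-Z^\psi|^2=r\,\mathrm E(\xi-\psi(\xi))^2$ for every $n$. This is arbitrarily small for a suitable $\psi$, which proves the lemma. ∎

**Lemma 7** Suppose in addition that Condition 1 holds and that $|t^\perp|_2\le\epsilon$ for all $t\in T$. Then, for every $h>0$,
$$\limsup_n\Pr\big(\big|\|\boldsymbol\xi\|-\Lambda_\xi(Z^\xi)\big|>2h\big)\le C\epsilon^2/h^2,$$
where $C$ is the constant in Condition 1.

**Proof** The function $\Lambda$ is $R_0$-Lipschitz in $u$. It is convex and $\epsilon$-Lipschitz in $x$, so $\operatorname{Var}\Lambda(u,\boldsymbol\xi)\le C\epsilon^2$.

Partition $\mathbf R^r$ into cubes $\Gamma$ of diameter $h/(2R_0)$, with centres $u_\Gamma$. On $\{Z^\xi\in\Gamma\}$, the event in the lemma implies $|\Lambda(u_\Gamma,\boldsymbol\xi)-\Lambda_\xi(u_\Gamma)|\ge h$. By Lemma 6 and Chebyshev's inequality, the upper limit of the probability of this joint event is at most $\gamma_r(\Gamma)\,C\epsilon^2/h^2$. Sum over finitely many cubes and use the tightness of $Z^\xi$. ∎

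**Proof of Theorem 1** If $K=a+b<\infty$ with $(a,b)$ feasible, Lemma 1 and convexity give
$$\mathrm E\varphi(\|\boldsymbol\xi\|)\le\mathrm E\varphi(a\|\boldsymbol\eta\|+b\|\boldsymbol\eta'\|)\le\mathrm E\varphi(K\|\boldsymbol\eta\|).$$

For the lower bound, let $0<k<K$ and consider the affine functions
$$u_p(\theta)=L_\xi(p)-k\theta L_\eta(p)-k(1-\theta)L_\eta(1-p),\qquad 0\le\theta\le1 .$$
The compact intervals $\{u_p\le0\}$ have empty intersection. By Helly's theorem, there are $p,q$ with $\max(u_p,u_q)>0$ on $[0,1]$. By the minimax theorem, some $\rho\in[0,1]$ satisfies $\rho u_p+(1-\rho)u_q>0$ on $[0,1]$. Define
$$m(L)=\max\{\rho L(p)+(1-\rho)L(q),\ \ \rho L(1-p)+(1-\rho)L(1-q)\}.$$
Taking $\theta=0$ and $\theta=1$ shows that $m(L_\xi)>k\,m(L_\eta)>0$.

Take distinct sample points. Let $\mathscr F$ consist of the functions $\rho1_S+(1-\rho)1_{S'}$, where $S$ and $S'$ are subsets of the sample of sizes $\lfloor pn\rfloor$ and $\lfloor qn\rfloor$. The supremum is attained by selecting the largest weights or the smallest weights. The empirical quantile function of $\boldsymbol\xi$ converges to $Q_\xi$ in mean $L^1(0,1)$ distance. Hence
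$$n^{-1/2}\|G_n^\xi\|\to m(L_\xi)\quad\text{in }L^1, \tag{10}$$
and likewise for $\eta$. The ratio of the means therefore exceeds $k$ for large $n$. ∎

By (8), the limit (10) also holds for the three processes with dependent weights.

**Proof of Theorem 2** Part 1) follows from Lemma 3. For $n=2$ we have $\|D^0_{2,v}\|=\frac12|\sigma_1+\sigma_2|\,\|D_{2,v}\|$, so the factor 2 is attained with $\varphi(x)=x$. Parts 2) and 3) follow from Theorem 1 and Lemmas 2 and 4. Their sharpness follows from (10).

For (2), write $y=y'+y''$ with $y'=\min(y,\ln n)$. Both parts are nondecreasing in $y$, so their centred profiles add up to $\ell$. Hence the centred profile of $y'$ is at most $\min\{\ell(p),\,p\ln n\}$. Also $\mathrm E\|\boldsymbol y''\|\le\delta n\,\mathrm Ey''=\delta$. Since $L_\eta(p)/p$ is nonincreasing, (3), (5) and Lemma 4 give
$$\mathrm E\|D_{n,v}\|\le\Big(\sup_{1/n\le p<1}\frac{\ell(p)}{L_\eta(p)}+\frac{2\sqrt2}{\mathrm E|\eta|}\Big)\mathrm E\|G_n^\eta\|$$
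for every multiplier law $\eta$.

The ratio $\ell/L_\eta$ is bounded on $[p_0,1)$ for each $p_0>0$. As $p\to0$, it is asymptotic to $\ln\ln(1/p)$ for $\eta=N-1$, and to $\sqrt{\frac12\ln(1/p)}$ for normal $\eta$. With Lemma 4 this proves the upper bounds in (2).

For the lower bounds, take the indicators of single points on a sample of distinct points. Then $\sqrt n\,\mathrm E\|G_n\|$ is asymptotic to the expected maximum of $n$ copies of the limit law. This is asymptotic to $\ln n$ for $D_{n,v}$, to $\ln n/\ln\ln n$ for $D_n^*$, and to $\sqrt{2\ln n}$ for $B_n$. ∎

**Proof of Corollary 1** By Theorem 1 and Lemma 4, the two inequalities are equivalent to $K(\zeta,y-1)\le1$ and $K(y-1,\zeta)\le1$. By (6), the first means $2L_\zeta\le H$, and $H$ is the logistic profile. The second means $L_\zeta\ge\ell$. As $L_\zeta$ is symmetric and concave, this is equivalent to $L_\zeta(p)\ge\ell(\min\{p,1-p,1/e\})$. The right side is the profile of the stated law. ∎

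**Proof of Theorem 3** Sharpness follows from (10), whose classes satisfy Condition 2.

For the upper bound, assume $K=a+b<\infty$ with $(a,b)$ feasible. Both variances equal 1, so Lemma 1 gives $K\ge1$. Rescale $T$ so that $\mathrm E\|\boldsymbol\eta\|=1$. Then $\mathrm E\|\boldsymbol\xi\|\le K$ and $R\le R_0$. Condition 2 and (8) give $\delta\to0$, and hence
$$\|G_n\|-\|\boldsymbol\xi\|\to0,\qquad \|G_n'\|-\|\boldsymbol\eta\|\to0\quad\text{in probability}. \tag{11}$$
Let $C$ serve in Condition 1 for both laws.

*Step 1: $c_\alpha(G_n')$ stays away from zero.* Put $\epsilon_0=1/(4\sqrt C)$. If $R\le\epsilon_0$, Chebyshev's inequality gives $\Pr(\|\boldsymbol\eta\|\le\frac12)\le\frac14$. Otherwise some $t\in T$ has $|t|_2>\epsilon_0$, and Lindeberg's theorem for $\langle\boldsymbol\eta,t\rangle$ gives $\Pr(\|\boldsymbol\eta\|\le\epsilon_0/4)\le\frac14$ for large $n$. By (11), $\liminf c_\alpha(G_n')>0$.

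*Step 2: choice of $U$.* Fix $h>0$. Choose $\tau\in(0,1/8)$ so small that
$$\Phi\big(\Phi^{-1}(1-\alpha-2\tau)+h/R_0\big)\ge1-\alpha+2\tau, \tag{12}$$
and then choose $\epsilon>0$ with $C\epsilon^2/h^2\le\tau$. Select $t_1,t_2,\ldots\in T$ for as long as possible, each at Euclidean distance more than $\epsilon$ from the span of its predecessors.

Suppose at least $k$ points are selected along a subsequence. Along a further subsequence, $(\langle\boldsymbol\eta,t_j\rangle)_{j\le k}$ tends to a Gaussian vector $(g_j)$ with $\mathrm E\max|g_j|\le1$ and $\mathrm E(g_i-g_j)^2\ge\epsilon^2$ for $i\ne j$. Sudakov's minoration [6] then bounds $\epsilon\sqrt{\ln k}$ by an absolute constant. So the number of selected points is bounded in $n$. By treating finitely many subsequences separately, we may take it to be constant.

Apply Gram–Schmidt to the selected points and adjoin the constant unit vector, obtaining the columns of $U$. The coefficients involved are bounded and $\delta\to0$, so the entries of $U$ tend to 0 uniformly. Also $|t^\perp|_2\le\epsilon$ on $T$. Lemma 7 therefore applies to both $\xi$ and $\eta$.

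*Step 3: a Gaussian comparison.* Put $s=c_\alpha(G_n')$. The functions $\Lambda_\xi$ and $\Lambda_\eta$ are convex and $R_0$-Lipschitz, and weak convergence to $\gamma_r$ is uniform over convex sets [18]. Hence (11) and Lemma 7 give, for large $n$,
$$\gamma_r\{\Lambda_\eta\le s+3h\}\ge1-\alpha-2\tau .$$
The convex set $A=\{\Lambda_\eta\le s+4h\}$ contains the $h/R_0$-neighbourhood of this set. By the Gaussian isoperimetric inequality [6] and (12),
$$\gamma_r(A)\ge1-\alpha+2\tau>\tfrac12 .$$
Thus $A$ meets $-A$, and so $0\in A$.

Lemma 1 and the triangle inequality give, for all $u,v\in\mathbf R^r$,
$$\Lambda_\xi(au-bv)\le\mathrm E\big\|a(Uu+\boldsymbol\eta^\perp)-b(Uv+\boldsymbol\eta'^\perp)\big\|\le a\Lambda_\eta(u)+b\Lambda_\eta(v).$$
Put $A'=\frac aKA+\frac bK(-A)$. This set is convex and contains 0, and $K\ge1$. Therefore
$$\{\Lambda_\xi\le K(s+4h)\}\supset KA'\supset A' .$$
Since $\gamma_r$ is symmetric and log-concave, $\gamma_r(A')\ge\gamma_r(A)$.

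Using convergence over convex sets, Lemma 7 and (11) once more, now for $\xi$, we obtain
$$\Pr\big(\|G_n\|\le K(s+4h)+3h\big)\ge1-\alpha+\tau-o(1).$$
So $c_\alpha(G_n)\le Kc_\alpha(G_n')+(4K+3)h$ for large $n$. As $h$ is arbitrary, Step 1 completes the proof. ∎

**Proof of Theorem 4** Almost surely the sample points are distinct. For $p,q\in(0,1/e]$ and $\rho\in[0,1]$, let $\mathscr F_n(p,q,\rho)$ consist of the functions $\rho1_S-(1-\rho)1_{S'}$, where $S,S'\subset\mathbf R^d$ have at most $pn$ and $qn$ points.

Each of $\ell$, $L_0$ and $L_{N-1}$ is nondecreasing on $[0,1/e]$ and nonincreasing on $[1-1/e,1]$. As in (10), for each of the three processes $n^{-1/2}\|G_n\|$ therefore tends in $L^1$ to
$$\max\{\rho L(p)+(1-\rho)L(1-q),\ \ \rho L(1-p)+(1-\rho)L(q)\},$$
where $L$ is the profile of its limit law. Three choices of parameters give the required ratios of limits:

- $\rho=1$ and $p=q=p^*$ give $\kappa$.
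- $\rho=1/2$ and $p=q$ give $2L_0(p)/H(p)$, which tends to 2 as $p\to0$.
- $\rho=\rho_*$, $p=1-2/e$ and $q=1/e$ give $\kappa_*$, by (7).

Let $(p_j,q_j,\rho_j)$ cycle through these choices, with $p_j\to0$ along the second. Let $\lambda_j>0$ be the least of the three limits at stage $j$. Put $\epsilon_1=1$ and $\epsilon_{j+1}=\epsilon_j\lambda_j/j$. Take an indicator $f_0$ with $0<Pf_0<1$, and set
$$\mathscr F=\{f_0\}\cup\bigcup_j\epsilon_j\mathscr F_{n_j}(p_j,q_j,\rho_j).$$

At $n=n_j$, the stages after $j$ contribute at most $2\epsilon_{j+1}$ to $n^{-1/2}\mathrm E\|G_n\|$. The earlier stages and $f_0$ contribute $O(n_{j-1}/\sqrt{n_j})$. Choose $n_j$ increasing fast enough that this term, and the $L^1$ error at stage $j$, are $o(\epsilon_j\lambda_j)$. The choice does not depend on the sample.

The three upper limits are then at least $\kappa$, 2 and $\kappa_*$. The class is bounded and contains $f_0$, so Condition 2 holds almost surely. Theorem 3 and Lemmas 2 and 5 give the reverse inequalities. ∎
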